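\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Cp}{\mathcal{C}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{\mathrm{T}}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\prt}{par}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\KL}{KL}
\allowdisplaybreaks

\begin{document}
\title{A Data-Rate Theorem for 2-D Linear Systems with Asynchronous Delays:
Fixed-Lag Filtering at Shannon Capacity under Probabilistic Bit Flips}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the channel capacity needed to estimate an unstable
two-dimensional system with bounded error. The system is a linear
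shift-invariant Fornasini--Marchesini model with independent noises and
boundary states. Its measurements have constant asynchronous delays and cross
a finite memoryless channel without feedback, such as an event-triggered link
with bit flips. Let $h$ be the logarithmic Mahler measure of
$\det(I-z_1A_1-z_2A_2)$. If the system is detectable, the random inputs have
bounded moments of order $q>1$, and the Shannon capacity per site exceeds $h$,
then one deterministic encoder allows every error moment of order $p<q$ to be
kept bounded by a filter with a finite lag depending on $p$. If the capacity is
below $h$, and the boundary states and process noise have bounded densities,
then the error of every fixed-lag scheme grows exponentially. Thus the threshold
is given by Shannon capacity, whereas one-dimensional systems require the
smaller anytime capacity. The proof uses a planar tree code whose error
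probability decays exponentially in an area. No lag is needed when $A_1$ and
$A_2$ are separately Schur stable. When the noise excites an exponentially
unstable mode of either matrix, the lag needed on a time-triggered binary
symmetric channel is at least a constant times $p$ divided by the square root
of the excess capacity.
\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{wo-dimensional} (2-D) systems describe signals that propagate
along two independent coordinates, as in images, repetitive processes and
discretized transport equations. A standard description is the
Fornasini--Marchesini (FM) model \cite{FM78}. Its asymptotic observers were
characterized in \cite{Bis85}, and its stability theory is still developing
\cite{BM26}. When the sensors and the filter communicate through a network, the
filter sees only a finite and corrupted description of the measurements.

Chen and Wang \cite{CW24} studied this situation with three network effects:
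an event-triggered mechanism (ETM), a binary encoding-decoding scheme (EDS)
subject to bit flips, and sensor delays in both coordinates. On a finite
horizon, they derived a recursive upper bound on the error covariance and the
gains that minimize it. Their quantizer has a fixed range and their bound
involves the second moment of the state. Hence a basic question remains for
unstable systems. For which word lengths, flip probabilities, triggering rates
and delays can \emph{some} scheme keep the error covariance bounded?

For one-dimensional (1-D) systems and noiseless links, the data-rate theorem
gives the answer: the critical rate is the sum of the logarithms of the moduli
of the unstable eigenvalues \cite{WB97,TM04,NE04}. On a noisy link, Shannon
capacity governs weak objectives, such as almost sure estimation of undisturbed
plants \cite{MS07} and asymptotic mean stationarity \cite{Yuk12}. Sahai and
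Mitter \cite{SM06,SM06b} showed that bounded moments require more, namely
anytime capacity. The obstruction is easy to see. Let a scalar plant have a pole
$\lambda>1$ and nondegenerate noise, and let $L$ bits per step be flipped with
probability $\varrho<1/2$. The channel replaces all bits in $t$ consecutive
steps by fair coins with probability $(2\varrho)^{Lt}$, while the uncertainty
grows by $\lambda^t$. A bounded $p$-th moment therefore requires
$\lambda^p(2\varrho)^L\le1$, and no fixed decoding lag changes this condition.

To the best of our knowledge, no data-rate theorem is available for FM systems,
even on a noiseless link. A candidate for the critical rate comes from ergodic
theory, where the entropy of an algebraic $\mathbb Z^2$-action is a logarithmic
Mahler measure \cite{LSW90,LT14}. We show that this is the critical rate for
fixed-lag filtering, and that the 1-D obstruction disappears. A disturbance at
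displacement $(i,j)$ has been amplified by at most an exponential in $i+j$.
With lag $D$, however, it can influence $(i+D+1)(j+D+1)$ of the available
channel uses.

Four difficulties have to be overcome to use this observation. 1) The delayed
and unbounded measurements must be described causally at the critical rate.
2) One code must protect every message over all the overlapping rectangles that
start at it, at a rate close to capacity. 3) Rare large disturbances and
decoding errors must be handled without feedback. 4) The lower bounds must
cover all encoders and filters. The contributions, for linear shift-invariant
systems under the assumptions of Section~II, are as follows.
{\it 1) For detectable systems, Shannon capacity above the Mahler measure $h$
suffices to bound, with a finite lag, each error moment of order less than that
of the noise (Theorem~\ref{th1}). 2) For boundary states and process noise with
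bounded densities, capacity below $h$ forces exponential divergence
(Theorem~\ref{th2}). Together, these results give the critical word length,
flip probability and triggering rate. 3) In the first result the lag can be
zero, for any constant sensor delays, if the two system matrices are separately
Schur stable (Theorem~\ref{th3}). 4) On a time-triggered binary symmetric
channel, a noise-excited exponentially unstable mode of either matrix forces an
explicit capacity penalty at each fixed lag (Theorem~\ref{th4}).}

\section{Problem formulation}
\subsection{System description}
{\it Notations:} $\E$ denotes expectation, $\|\cdot\|$ the Euclidean or spectral
norm, $\|\cdot\|_\infty$ the maximum norm, and $\rho(\cdot)$ the spectral
radius. We write $\|X\|_{L^p}=(\E\|X\|^p)^{1/p}$. Logarithms, entropies $H$,
mutual informations $I(\cdot;\cdot)$ and divergences $\KL$ are in base two, and
$H_b$ is the binary entropy function. Sites $s=(i,j)\in\NN^2$, where
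$\NN=\{0,1,\dots\}$, are ordered componentwise, and
$[s,t]=\{s':s\le s'\le t\}$. Put $e_1=(0,1)$, $e_2=(1,0)$, $\one=(1,1)$ and
$|s|_1=i+j$. Fields vanish outside $\NN^2$. Power series in $z=(z_1,z_2)$ act on
fields through $(z_\iota x)(s)=x(s-e_\iota)$. A series is \emph{summable} if the
norms of its coefficients have a finite sum. By Minkowski's inequality, such a
series preserves $L^p$-boundedness of fields for $p\ge1$.

Consider the FM-II system
\begin{equation}\label{sys}
x(s)=A_1x(s-e_1)+A_2x(s-e_2)+B_1w(s-e_1)+B_2w(s-e_2),\qquad s\ge\one,
\end{equation}
where $x(s),w(s)\in\RR^n$. The states on the two axes are the boundary states.
The measurements are
\begin{equation}\label{meas}
y_{(c)}(s)=C_{(c)}x(s-\Delta_c)+v_{(c)}(s),\qquad c=0,\dots,N,
\end{equation}
with arbitrary known delays $\Delta_c\in\NN^2$. Let $\bar\Delta$ be the largest
coordinate of the delays, and put
\[
C=\col_{0\le c\le N}\{C_{(c)}\},\qquad F(z)=I-z_1A_1-z_2A_2 .
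\]

\begin{assumption}\label{a1}
The boundary states, the $w(s)$ and the $v_{(c)}(s)$ are mutually independent
and uniformly bounded in $L^q$ for some $q\in(1,\infty)$. Their collection is
denoted by $\omega$.
\end{assumption}
\begin{assumption}\label{a2}
The system is detectable: $\col\{F(z),C\}$ has rank $n$ on the closed bidisc
$|z_1|,|z_2|\le1$.
\end{assumption}
\begin{assumption}\label{a3}
The boundary states and the $w(s)$ have densities bounded by a common constant
$\kappa_0$.
\end{assumption}

\begin{remark}
Equations \eqref{sys}--\eqref{meas} are the linear shift-invariant case of the
model in \cite{CW24}, taken on the whole quadrant. Assumption~\ref{a2} is the
usual condition for an asymptotic observer to exist \cite{Bis85}, and is used
only for sufficiency. Assumption~\ref{a3} is used only for necessity.
\end{remark}

The \emph{entropy} of the system is the logarithmic Mahler measure
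\begin{equation}\label{h}
h=\int_{|z_1|=|z_2|=1}\log|\det F(z)|
=\frac1{2\pi}\int_0^{2\pi}\sum_{k=1}^n
\log\max\{1,|\lambda_k(A_1+\mathrm e^{\mathrm i\vartheta}A_2)|\}\,d\vartheta .
\end{equation}
Here the torus carries its uniform probability measure and the $\lambda_k$ are
eigenvalues. The second equality is Jensen's formula, after the substitution
$z_2=\mathrm e^{\mathrm i\vartheta}z_1$. In particular $0\le h<\infty$. For
$A_2=0$ one recovers the 1-D critical rate.

\subsection{Event-triggered mechanisms}
At each site the encoder chooses an input $a(s)$ of a memoryless channel with
finite alphabets, and the filter receives the output $Z(s)$. The channel noise
is independent of $\omega$. Inputs have costs $\varphi(a)\ge0$, and at least one
input has cost zero. For a budget $\beta>0$, the Shannon capacity is
\[
\Cp(\beta)=\max\{I(a;Z):\E\varphi(a)\le\beta\}.
\]
It is concave, nondecreasing and continuous in $\beta$. Two cases are of
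particular interest.

In the \emph{time-triggered} case, $a(s)\in\{0,1\}^L$, each bit is flipped
independently with probability $\varrho$, and $\varphi=0$. The capacity is
\begin{equation}\label{ctt}
\Cp=L(1-H_b(\varrho)).
\end{equation}
In the \emph{event-triggered} case the encoder may also stay silent, and the
receiver recognizes silence. A word costs one and silence costs nothing, so
$\beta\le1$ is the permitted triggering rate. Then
\begin{equation}\label{cet}
\Cp(\beta)=\max_{0\le b\le\beta}\{H_b(b)+bL(1-H_b(\varrho))\}.
\end{equation}

\subsection{Encoding-decoding schemes}
An encoder is \emph{admissible} if $a(s)$ is a measurable function of the
$y_{(c)}(t)$ with $t\le s$, and
\[
\limsup_{M\to\infty}(M+1)^{-2}\sum_{s\le M\one}\E\varphi(a(s))\le\beta .
\]
There is no feedback and no shared randomness. A \emph{filter with lag}
$D\in\NN$ produces $\hat x(s)$ as a function of the $Z(t)$ with
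$t\le s+D\one$. Lag zero means real-time filtering. The objective is
\begin{equation}\label{goal}
\sup_{s\in\NN^2}\E\|x(s)-\hat x(s)\|^p<\infty .
\end{equation}
For $p=2$ this is uniform boundedness of the error covariance.

\section{Preliminaries}
\subsection{Properties of the entropy}
Let $\Lambda_T=[\one,T\one]$ and
$\partial\Lambda_T=\{(i,0),(0,i):1\le i\le T\}$. Let $G_T$ map boundary data in
$\RR^{2nT}$ to the solution of $Fx=0$ on $\Lambda_T$. Put
\[
E_T=\col\{I,G_T\},\qquad h_T=\tfrac12\log\det(E_T^\tp E_T).
\]

\begin{lemma}\label{l1}
One has $h_T\ge hT^2$ for all $T\ge1$, and $h_T/T^2\to h$.
\end{lemma}
\begin{IEEEproof}
Write $(Fx)|_{\Lambda_T}=F_\partial\,x|_{\partial\Lambda_T}+F_0\,x|_{\Lambda_T}$.
The matrix $F_0$ is block triangular with identity diagonal, and
$G_T=-F_0^{-1}F_\partial$. Hence
\[
\det(F_\partial F_\partial^\tp+F_0F_0^\tp)=\det(I+G_TG_T^\tp)=\det(E_T^\tp E_T).
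\]
The matrix on the left is the compression to $\Lambda_T$ of the convolution
operator on $\mathbb Z^2$ with symbol $FF^*$. We use the Szeg\H{o} theorem of
\cite[Theorem~1.4]{LT14}: for a bounded positive semidefinite matrix symbol $S$
with compressions $S_T$, the numbers $T^{-2}\log\det S_T$ are at least
$\int\log\det S$ and converge to it. For $S=FF^*$ the integral equals $2h$.
\end{IEEEproof}

\subsection{Reconstruction of the delayed measurements}
As in \cite{CW24}, regroup the measurements according to the state they
observe:
\[
\bar y(s)=\col_c\{y_{(c)}(s+\Delta_c)\}=Cx(s)+\bar v(s).
\]
Let $\zeta(s)$ consist of $w(s)$, $\bar v(s)$ and, if $s$ lies on an axis,
$x(s)$. The $\zeta(s)$ are independent. Call a field $u$ \emph{local} if, for
some range $r_0$, each $u(s)$ is a linear function of the $\zeta(t)$ with
$t\in[s-r_0\one,s]$, with uniformly bounded coefficients. Local fields are
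bounded in $L^q$, and polynomial matrices preserve locality. The fields
$\bar v$ and $Fx$ are local.

\begin{lemma}\label{l2}
Under Assumptions~\ref{a1} and \ref{a2}, there are a real polynomial $P$ with
summable inverse and a real polynomial matrix $Y$ such that, for $\xi=Y\bar y$,
both $u=F\xi$ and $Px-\xi$ are local.
\end{lemma}
\begin{IEEEproof}
We recall the standard construction of a B\'ezout identity, cf.\ \cite{Bis85}.
The $n\times n$ minors of $\col\{F,C\}$ have no common zero in the closed
bidisc. Hence their greatest common divisor $P_0$ has no zero there. After
division by $P_0$ the minors are coprime polynomials in two variables, so they
have finitely many common zeros. Each such zero $z^*$ has a coordinate with
$|z_\iota^*|>1$. Let $P_1$ be the product of the corresponding factors
$(z_\iota-z_\iota^*)(z_\iota-\overline{z_\iota^*})$.

By the Nullstellensatz, $P=P_0P_1^l$ is a polynomial combination of the minors
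for some $l$. Taking real parts makes the coefficients real. Cramer's rule then
gives real polynomial matrices $X,Y$ with $XF+YC=PI$. Since $P$ has no zero in
the closed bidisc, $1/P$ is summable. Finally,
\[
Px-\xi=X(Fx)-Y\bar v,\qquad F\xi=P(Fx)-F(Px-\xi),
\]
and both fields are local.
\end{IEEEproof}

Note that $\xi(s)$ and $u(s)$ are determined by the measurements at sites
$t\le s+\bar\Delta\one$.

\subsection{Quantization of the reconstructed measurements}
Partition the quadrant into blocks $Q_\sigma=T\sigma+[0,(T-1)\one]$,
$\sigma\in\NN^2$. Each is a translate of $\Lambda_T$, and $\partial Q_\sigma$
denotes the same translate of $\partial\Lambda_T$. Put
\begin{equation}\label{k}
k=\lceil h_T+2nT\log(8nT)\rceil,\qquad \nu=nT^2 .
\end{equation}
The following quantizer is a planar version of the recursive checkpoint coding
in \cite{SM06b}.

\begin{lemma}\label{l3}
There is a map $\psi:\FF_2^k\to\RR^\nu$ with the following property. Let $r>0$,
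and let $g_\sigma\in\mathbb Z^\nu$ be obtained by rounding
$r^{-1}F_0^{-1}u|_{Q_\sigma}$ to nearest integers. Then there are
$\alpha_\sigma\in\FF_2^k$, depending only on $\xi$ on the blocks $Q_\tau$ with
$\tau\le\sigma$, such that the field defined by
\begin{equation}\label{rec}
\bar\xi|_{Q_\sigma}=G_T\,\bar\xi|_{\partial Q_\sigma}+\gamma_\sigma,\qquad
\gamma_\sigma=r\big(\psi(\alpha_\sigma)+g_\sigma\big),
\end{equation}
satisfies $\|\xi(s)-\bar\xi(s)\|_\infty\le r$ for all $s$.
\end{lemma}
\begin{IEEEproof}
Put $l=2nT$, and let $\varsigma_1,\dots,\varsigma_l\ge1$ be the singular values
of $E_T$. Suppose $\|b\|_\infty\le1$. In an orthonormal basis of right singular
vectors, the coordinates of $b$ have modulus at most $\sqrt l$. Round the $i$-th
one to a nearest multiple of $1/(\varsigma_i\sqrt l)$. The result $b^\circ$
satisfies $\|E_T(b-b^\circ)\|\le1/2$, and the number of possible results is at
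most
\[
\prod_i(2l\varsigma_i+2)\le(4l)^l2^{h_T}\le2^k .
\]
Let $\psi$ list the vectors $G_Tb^\circ$.

We proceed by induction on $|\sigma|_1$. The vector
$b=r^{-1}(\xi-\bar\xi)|_{\partial Q_\sigma}$ has $\|b\|_\infty\le1$, because
$\partial Q_\sigma$ lies in earlier blocks or outside $\NN^2$. Take the first
$\alpha_\sigma$ with $\|G_Tb-\psi(\alpha_\sigma)\|_\infty\le1/2$. Since
$\xi|_{Q_\sigma}=G_T\xi|_{\partial Q_\sigma}+F_0^{-1}u|_{Q_\sigma}$, the error
on $Q_\sigma$ is at most $r/2+r/2$.
\end{IEEEproof}

The \emph{message} of block $\sigma$ is $m_\sigma=(\alpha_\sigma,g_\sigma)$.
Number the integers $0,-1,1,-2,2,\dots$ by $0,1,2,3,4,\dots$, and write these
numbers in binary. The $j$-th least significant digits of the coordinates of
$g_\sigma$ form its $j$-th bit plane. In this way messages are identified with
the elements of the countable vector space
\[
\mathcal M=\FF_2^k\oplus\bigoplus_{j\ge1}\FF_2^\nu .
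\]
The \emph{height} $\hgt(m)$ is the index of the last nonzero bit plane, or zero
if there is none. It is subadditive, and $2^{k+j\nu}$ messages have height at
most $j$. Rounding at most doubles a modulus, so
\begin{equation}\label{height}
2^{\hgt(m_\sigma)}\le1+4\|g_\sigma\|_\infty
\le1+8r^{-1}\|F_0^{-1}u|_{Q_\sigma}\|_\infty .
\end{equation}

\subsection{A planar tree code}
Linear maps $\Phi_{\sigma\tau}:\mathcal M\to\FF_2^K$, $\tau\le\sigma$, define a
causal code
\[
(\Phi m)_\sigma=\sum_{\tau\le\sigma}\Phi_{\sigma\tau}m_\tau .
\]
For a nonzero array $\delta\in\mathcal M^{[0,\sigma]}$, define
\[
U(\delta)=\bigcup_{\tau:\,\delta_\tau\ne0}[\tau,\sigma].
\]
Both $\delta$ and $\Phi\delta$ vanish on $[0,\sigma]\setminus U(\delta)$. A set
of this form is called a \emph{shape} with apex $\sigma$. It is a reflected
Young diagram. Thus at most $\prt(l)$ shapes of size $l$ have a given apex,
where the partition function satisfies $\prt(l)\le2^{l-1}$ and
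$\log\prt(l)=O(\sqrt l)$. At most $l\prt(l)\le4^l$ shapes of size $l$ contain a
given point.

\begin{lemma}\label{l4}
Let $0<\theta<1$ and
\begin{equation}\label{rate}
(1-\theta)K\ge k+\theta\nu+8 .
\end{equation}
There is a code $\Phi$ such that, for every $\sigma$ and every nonzero
$\delta\in\mathcal M^{[0,\sigma]}$,
\begin{equation}\label{dist}
\sum_{\tau\in U(\delta)}\Big(1_{\{(\Phi\delta)_\tau\ne0\}}+\hgt(\delta_\tau)\Big)
>\theta|U(\delta)| .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Choose all matrix entries as independent fair bits. For a shape $U$ of size
$l$, let $\mathcal B_U$ be the event that \eqref{dist} fails for some $\delta$
with $U(\delta)=U$.

Such a $\delta$ has total height at most $\theta l$. There are at most
$\binom{2l}{l}\le4^l$ height profiles, and at most $2^{(k+\theta\nu)l}$ arrays
for each profile. For a fixed $\delta$, the symbols $(\Phi\delta)_\tau$,
$\tau\in U$, are uniform, since each involves a nonzero message. They are
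independent, since they involve different matrices. The probability that at
least $(1-\theta)l$ of them vanish is at most $2^l2^{-(1-\theta)Kl}$. By
\eqref{rate},
\[
\Pr(\mathcal B_U)\le2^{-5l}.
\]

The event $\mathcal B_U$ involves only the matrices $\Phi_{\tau\tau'}$ with
$\tau\in U$. It is therefore independent of the family of all $\mathcal B_{U'}$
with $U'\cap U=\emptyset$. Put $\epsilon_U=16^{-|U|}$. Then
$\sum_{U'\cap U\ne\emptyset}\epsilon_{U'}\le l\sum_{j\ge1}4^{-j}=l/3$. Since
$1-\epsilon\ge4^{-\epsilon}$ on $[0,1/2]$,
\[
\epsilon_U\prod_{U'\cap U\ne\emptyset}(1-\epsilon_{U'})
\ge16^{-l}4^{-l/3}\ge\Pr(\mathcal B_U).
\]
This is the hypothesis of the Lov\'asz local lemma \cite[Lemma~5.1.1]{AS}, so
every finite family of these events can be avoided. Each event depends on
finitely many bits. By compactness, one choice of bits avoids them all.
\end{IEEEproof}

\begin{remark}
Tree codes on a line are due to Schulman \cite{Sch96}, who also used the local
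lemma for their existence. Linear tree codes were applied to control in
\cite{SH11}. Lemma~\ref{l4} differs in two ways. The distance is proportional
to the area of a planar shape. Also, the message alphabet is infinite, and a
quantizer overflow is charged in the same way as a channel error.
\end{remark}

\subsection{Effects of the bit flips}
The next lemma is needed only for the lower bound on the lag. For
$0<\varrho<1/2$, put $\mu_\varrho=\log((1-\varrho)/\varrho)$.

\begin{lemma}\label{l5}
Let $a\in\{0,1\}^{N_0}$ and a finite-valued variable $S$ be functions of a
random element $\Omega$. Let $Z$ be obtained from $a$ by independent flips of
probability $\varrho$, independent of $\Omega$. On an extended probability
space there is a uniform $Z^\circ\in\{0,1\}^{N_0}$, independent of $S$, such
that
\[
\KL\big(\mathrm{law}(\Omega,Z^\circ)\,\|\,\mathrm{law}(\Omega,Z)\big)
\le\mu_\varrho\sqrt{\tfrac{\ln2}{2}\,N_0\big(N_0-H(Z|S)\big)} .
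\]
\end{lemma}
\begin{IEEEproof}
By Marton's inequality \cite{Mar86}, a law on $\{0,1\}^{N_0}$ of entropy $H_0$
can be coupled with the uniform law so that the mean Hamming distance $d_H$ is at
most $\sqrt{(\ln2)N_0(N_0-H_0)/2}$. Apply this conditionally on $S$, generating
$Z^\circ$ from $(Z,S)$ and fresh randomness. By Jensen's inequality,
$\E d_H(Z,Z^\circ)$ is at most the square root in the statement.

Data processing gives
\[
I(\Omega;Z^\circ)=I(\Omega;Z^\circ|S)\le I(\Omega;Z|S)\le N_0-N_0H_b(\varrho),
\]
so $H(Z^\circ|\Omega)\ge N_0H_b(\varrho)$. The divergence in the statement
equals
\[
-N_0\log(1-\varrho)+\mu_\varrho\E d_H(a,Z^\circ)-H(Z^\circ|\Omega).
\]
Now $\E d_H(a,Z^\circ)\le\varrho N_0+\E d_H(Z,Z^\circ)$ and
$-\log(1-\varrho)+\varrho\mu_\varrho=H_b(\varrho)$. Hence the divergence is at
most $\mu_\varrho\E d_H(Z,Z^\circ)$.
\end{IEEEproof}

\section{Main results}
\subsection{Filter development}
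Let Assumptions~\ref{a1} and \ref{a2} hold, and let $\Cp(\beta)>h$. We
concatenate the planar tree code with a block code, in the manner of Forney
\cite{For66}.

\textbf{Step 1} (parameters). Choose $R\in(h,\Cp(\beta))$ and $\theta\in(0,1)$
with $(1-\theta)R>h+\theta n$. Put $\eta=2^{\theta/8}-1$ and
$K=\lfloor RT^2\rfloor$. Choose $T$ so large that
\begin{itemize}
\item $T$ is at least the range $r_0$ of the local field $u$;
\item inequality \eqref{rate} holds;
\item there is a block code of length $T^2$ with $2^K$ words, each of total cost
at most $\beta T^2$, whose maximal error probability is at most $\eta$.
\end{itemize}
The second requirement can be met because $k=hT^2+o(T^2)$ by Lemma~\ref{l1}.
The third holds for all large $T$ by the channel coding theorem with an input
constraint \cite[Ch.~6]{CK}. Finally, use \eqref{height} to choose $r$ so large
that
\begin{equation}\label{small}
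\E\,2^{\hgt(m_\sigma)}\le1+\eta\quad\text{for all }\sigma .
\end{equation}

\textbf{Step 2} (encoding). Send the block codeword of $(\Phi m)_\sigma$ on the
square $Q_\sigma+(T+\bar\Delta)\one$. At sites outside these squares, send an
input of cost zero. The symbol $(\Phi m)_\sigma$ is determined by the
measurements at sites $t\le T\sigma+(T-1+\bar\Delta)\one$, and all of these
precede the square. The squares are disjoint and each meets the budget, so the
encoder is admissible.

\textbf{Step 3} (decoding). Let $o_\tau\in\FF_2^K$ be the output of the block
decoder on the square of index $\tau$. For each $\sigma$, let
$\hat m^\sigma\in\mathcal M^{[0,\sigma]}$ minimize
\[
\sum_{\tau\le\sigma}\mathcal J_\tau(m'),\qquad
\mathcal J_\tau(m')=1_{\{(\Phi m')_\tau\ne o_\tau\}}+\hgt(m'_\tau).
\]
The costs are nonnegative integers, so a minimizer exists. Ties are broken by a
fixed enumeration.

\textbf{Step 4} (estimation). Fix $d\in\NN$. To estimate $\xi$ on $Q_\sigma$,
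use the messages $\hat m_\tau^{\sigma+d\one}$ with $\tau\le\sigma$. Convert each
into a correction vector by the second formula in \eqref{rec}. Replace this
vector by zero if its norm exceeds $2^{\theta l/(64q)}$, where
$l=|[\tau,\sigma+d\one]|$. Call the result $\hat\gamma_\tau^\sigma$. Run the
recursion \eqref{rec} on the blocks $\tau\le\sigma$ with these corrections, and
let $\hat\xi|_{Q_\sigma}$ be its value on the last block. The estimate is
\[
\hat x=P^{-1}\hat\xi .
\]
This filter has lag
\begin{equation}\label{lag}
D=(d+2)T+\bar\Delta .
\end{equation}

\subsection{Boundedness above the entropy}
We first show that decoding errors are exponentially unlikely in the area.

\begin{lemma}\label{l6}
There is a constant $\kappa_1$ such that, for all $\tau\le\sigma$,
\[
\Pr\{\hat m^\sigma_\tau\ne m_\tau\}\le\kappa_12^{-\theta|[\tau,\sigma]|/32}.
\]
\end{lemma}
\begin{IEEEproof}
For a shape $U$, put $S_U=\sum_{\tau'\in U}\mathcal J_{\tau'}(m)$. Suppose that
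$\hat m^\sigma_\tau\ne m_\tau$. Let $\delta=\hat m^\sigma-m$ on $[0,\sigma]$
and $U=U(\delta)$, so that $U\supseteq[\tau,\sigma]$. The costs of
$\hat m^\sigma$ and $m$ agree outside $U$. By minimality, the cost of
$\hat m^\sigma$ on $U$ is at most $S_U$. From \eqref{dist} and the triangle
inequality,
\begin{equation}\label{SU}
\theta|U|<\sum_{\tau'\in U}
\big(\mathcal J_{\tau'}(\hat m^\sigma)+\mathcal J_{\tau'}(m)\big)\le2S_U .
\end{equation}

Now fix a shape $U$ of size $l$. Given $\omega$, the block decoding errors are
independent and each has probability at most $\eta$. Their number $S_U'$ in $U$
therefore satisfies
\[
\E\{2^{S_U'/4}\mid\omega\}\le\big(\E\{2^{S_U'}\mid\omega\}\big)^{1/4}
\le(1+\eta)^{l/4}.
\]
The height of $m_{\tau'}$ depends only on $g_{\tau'}$, hence only on $\zeta$ in
$T\tau'+[-T\one,(T-1)\one]$. Split $U$ into four classes according to the
parities of the coordinates. Within a class these sets are disjoint, so the
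heights are independent. By H\"older's inequality and \eqref{small}, the total
height $S_U''$ in $U$ satisfies $\E\,2^{S_U''/4}\le(1+\eta)^{l/4}$.

Since $S_U=S_U'+S_U''$ and $S_U''$ is a function of $\omega$, we obtain
$\E\,2^{S_U/4}\le(1+\eta)^{l/2}=2^{\theta l/16}$. By Markov's inequality,
\eqref{SU} has probability at most $2^{-\theta l/16}$. Summing over the shapes
with apex $\sigma$ and size at least $|[\tau,\sigma]|$ proves the lemma, with
$\kappa_1=\sum_{l\ge1}\prt(l)2^{-\theta l/32}<\infty$.
\end{IEEEproof}

\begin{theorem}\label{th1}
Let Assumptions~\ref{a1} and \ref{a2} hold, and let $\Cp(\beta)>h$. There are an
admissible encoder and a constant $D_0$ such that, for every $p\in[1,q)$, some
filter with lag
\[
D\le\frac{D_0}{1/p-1/q}
\]
achieves \eqref{goal}. The encoder and $D_0$ do not depend on $p$ or $q$.
\end{theorem}
\begin{IEEEproof}
Use Steps 1--4. The first two steps involve only a bound on first moments.

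Fix $\tau\le\sigma$ and put $l=|[\tau,\sigma+d\one]|$. Consider the events
\[
\mathcal A_1=\{\hat m_\tau^{\sigma+d\one}\ne m_\tau\},\qquad
\mathcal A_2=\{\|\gamma_\tau\|>2^{\theta l/(64q)}\}.
\]
The $\gamma_\tau$ are bounded in $L^q$, because $\psi$ has finite range and $u$
is local. Hence $\Pr(\mathcal A_2)=O(2^{-\theta l/64})$, while
$\Pr(\mathcal A_1)=O(2^{-\theta l/32})$ by Lemma~\ref{l6}. Step 4 ensures that
\[
\|\hat\gamma_\tau^\sigma-\gamma_\tau\|
\le\|\gamma_\tau\|1_{\mathcal A_1\cup\mathcal A_2}
+2^{\theta l/(64q)}1_{\mathcal A_1}.
\]
Apply H\"older's inequality to the first term. This gives
\begin{equation}\label{gam}
\|\hat\gamma_\tau^\sigma-\gamma_\tau\|_{L^p}\le\kappa_22^{-\theta_pl},\qquad
\theta_p=\frac\theta{64}\Big(\frac1p-\frac1q\Big),
\end{equation}
with $\kappa_2$ independent of $\sigma$ and $\tau$.

The recursion \eqref{rec} has the form
\[
\bar\xi|_{Q_\sigma}=G^{(1)}\bar\xi|_{Q_{\sigma-e_1}}
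+G^{(2)}\bar\xi|_{Q_{\sigma-e_2}}+\gamma_\sigma
\]
with two fixed matrices. So the coefficient of $\gamma_\tau$ in
$\bar\xi|_{Q_\sigma}$ has norm at most $\Gamma^{|\sigma-\tau|_1}$, where
$\Gamma=1+\|G^{(1)}\|+\|G^{(2)}\|$. On the other hand, for
$\sigma-\tau=(i,j)$,
\[
l=(i+d+1)(j+d+1)\ge d\,|\sigma-\tau|_1 .
\]
Take $d=\lceil\theta_p^{-1}\log(2\Gamma)\rceil$. Then \eqref{gam} yields
\[
\big\|(\hat\xi-\bar\xi)|_{Q_\sigma}\big\|_{L^p}
\le\kappa_2\sum_{\tau\le\sigma}\big(\Gamma2^{-\theta_pd}\big)^{|\sigma-\tau|_1}
\le4\kappa_2 .
\]
Finally,
\[
x-\hat x=P^{-1}\big[(Px-\xi)+(\xi-\bar\xi)+(\bar\xi-\hat\xi)\big].
\]
The three fields are bounded in $L^p$ by Lemma~\ref{l2}, Lemma~\ref{l3} and the
preceding estimate, and $P^{-1}$ is summable. This proves \eqref{goal}. The
bound on $D$ follows from \eqref{lag}, since $T$, $\theta$ and $\Gamma$ do not
depend on $p$ or $q$.
\end{IEEEproof}

\subsection{Divergence below the entropy}
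For a given encoder and a filter with lag $D$, put
\[
\varepsilon_M=\max_{s\le M\one}\E\|x(s)-\hat x(s)\|,
\]
and let $Z^M$ denote the channel outputs on $[0,(M+D)\one]$.

\begin{lemma}\label{l7}
Under Assumptions~\ref{a1} and \ref{a3}, for all $M\ge1$,
\[
I(\omega;Z^M)\ge hM^2-2nM\log\big(6\mathrm e\,\kappa_0^{1/n}M^2\varepsilon_M\big).
\]
\end{lemma}
\begin{IEEEproof}
Let $b\in\RR^{2nM}$ collect the states on $\partial\Lambda_M$, and let $\omega'$
be the rest of $\omega$. On $\partial\Lambda_M\cup\Lambda_M$, the state is
$E_Mb$ plus a function of $\omega'$. Write $E_M=O\Sigma$, where $O$ has
orthonormal columns and $\Sigma=(E_M^\tp E_M)^{1/2}$. Then
$\log\det\Sigma=h_M$.

Let $\tilde x$ stack the estimation errors on these sites, of which there are at
most $3M^2$. The vector $O^\tp\tilde x$ equals $\Sigma b$ plus a function of
$(\omega',Z^M)$. Each of its coordinates has mean modulus at most
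$3M^2\varepsilon_M$. A real variable with mean modulus at most $\epsilon$ has
differential entropy at most $\log(2\mathrm e\epsilon)$. Writing $\mathfrak h$
for differential entropy, we obtain
\[
\mathfrak h(b\mid\omega',Z^M)+h_M
=\mathfrak h(O^\tp\tilde x\mid\omega',Z^M)
\le2nM\log(6\mathrm eM^2\varepsilon_M).
\]
Also $\mathfrak h(b\mid\omega')=\mathfrak h(b)\ge-2M\log\kappa_0$. The claim
follows from $I(\omega;Z^M)\ge I(b;Z^M|\omega')$ and Lemma~\ref{l1}.
\end{IEEEproof}

\begin{theorem}\label{th2}
Let Assumptions~\ref{a1} and \ref{a3} hold, and let $\Cp(\beta)<h$. For every
admissible encoder and every filter with finite lag,
\[
\liminf_{M\to\infty}\frac1M\log\max_{s\le M\one}\E\|x(s)-\hat x(s)\|
\ge\frac{h-\Cp(\beta)}{2n}>0 .
\]
\end{theorem}
\begin{IEEEproof}
The channel is memoryless, and $\Cp$ is concave, nondecreasing and continuous.
Therefore
\[
I(\omega;Z^M)\le\sum_{s\le(M+D)\one}I(a(s);Z(s))\le\Cp(\beta)M^2+o(M^2).
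\]
Compare with Lemma~\ref{l7} and divide by $2nM^2$.
\end{IEEEproof}

\begin{remark}
Under Assumptions~\ref{a1}--\ref{a3} with $q>2$, the error covariance can be
kept bounded with a finite lag if $\Cp(\beta)>h$, and cannot if
$\Cp(\beta)<h$. With \eqref{ctt} or \eqref{cet}, this is an explicit criterion
in $L$, $\varrho$ and $\beta$. The sensor delays do not enter it. The proof of
Theorem~\ref{th2} does not use causality of the encoder, so it also covers
triggering rules that scan the sites row by row, as in \cite{CW24}.
\end{remark}

\subsection{Dependence on the lag}
The lag in Theorem~\ref{th1} gives the rectangles near the two coordinate
directions a large width. It is unnecessary when the dynamics in these two
directions are stable, even if the 2-D system is unstable.

\begin{theorem}\label{th3}
Let the hypotheses of Theorem~\ref{th1} hold, and let $\rho(A_1)<1$ and
$\rho(A_2)<1$. With the same encoder, for every $p\in[1,q)$, a filter with lag
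zero achieves \eqref{goal}.
\end{theorem}
\begin{IEEEproof}
Let $\hat x$ be the filter of Theorem~\ref{th1}, with lag $D$. The coefficient
of $z_1^jz_2^i$ in $F^{-1}$ is a sum of $\binom{i+j}{i}$ products, each with $j$
factors $A_1$ and $i$ factors $A_2$. Choose $\kappa\ge1$ and $\epsilon\in(0,1)$
with $\|A_1^l\|\le\kappa\epsilon^l$ for all $l$. Each product has norm at most
$\kappa^{i+1}\|A_2\|^i\epsilon^j$. So the coefficients are summable over $j$ for
each fixed $i$, and likewise with the roles exchanged.

Let $\Pi_0$ be the part of $F^{-1}$ with $\min(i,j)<D$. It is summable, and
\[
\Pi_1=I-\Pi_0F=(F^{-1}-\Pi_0)F
\]
is summable and divisible by $(z_1z_2)^D$. Hence $\Pi_1\hat x$ is a filter with
lag zero. Its error
\[
x-\Pi_1\hat x=\Pi_0(Fx)+\Pi_1(x-\hat x)
\]
is bounded in $L^p$.
\end{IEEEproof}

\begin{remark}
Take $n=1$, $A_1=A_2=a_0\in(1/2,1)$, $B_1=B_2=1$, $C\ne0$, and standard Gaussian
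noises and boundary states. The state variance grows exponentially along the
diagonal. By \eqref{h}, $h$ is at most its value at $a_0=1$, which is Smyth's
constant $0.4660\ldots$ bits \cite{Smy81}. One bit per site with $\varrho=0.12$
gives $\Cp>0.470$. Words of $L=8$ bits with $\varrho=0.01$, triggered at $3.5\%$
of the sites, give $\Cp(\beta)>0.476$. In both cases, each error moment can be
kept bounded in real time, whatever the constant sensor delays.
\end{remark}

Some condition on the coordinate directions is needed in Theorem~\ref{th3}.
Define
\[
\lambda=\max_{\iota=1,2}\ \limsup_{t\to\infty}\|A_\iota^tB_\iota\|^{1/t}.
\]
If $B_1$ and $B_2$ are invertible, then $\lambda=\max\{\rho(A_1),\rho(A_2)\}$.

\begin{theorem}\label{th4}
Let Assumptions~\ref{a1} and \ref{a3} hold, let $\lambda>1$, and consider the
time-triggered channel \eqref{ctt} with $0<\varrho<1/2$. If an admissible
encoder and a filter with lag $D$ achieve \eqref{goal} for some $p\ge1$, then
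\begin{equation}\label{pen}
\Cp\ge h+\frac2{L\ln2}\left(\frac{p\log\lambda}{(D+1)\mu_\varrho}\right)^2 .
\end{equation}
\end{theorem}
\begin{IEEEproof}
By Theorem~\ref{th2}, $\Cp\ge h$. By symmetry, suppose that $\iota=1$ attains
$\lambda$. Fix integers $t\ge1$ and $J\ge3$, and put
$\lambda_t=\|A_1^{t-1}B_1\|>0$.

1) \emph{A window with nearly uniform outputs.} Tile $\NN^2$ by translates of
$[0,te_1+D\one]$, called windows. Each has $l=(D+1)(t+D+1)$ sites. Let $M+D+1$ be
a multiple of $l$, and order the windows in $[0,(M+D)\one]$ lexicographically.
Write $Z_W$ for the outputs on $W$, and $Z_{<W}$ for those on earlier windows.
Since $\varepsilon_M$ is bounded, the chain rule and Lemma~\ref{l7} give
\[
\sum_W\big(Ll-H(Z_W|Z_{<W})\big)=(M+D+1)^2\Cp-I(\omega;Z^M)
\le(\Cp-h)M^2+O(M\log M).
\]
All terms are nonnegative, and $(1+o(1))M^2/l$ windows miss the axes. For large
$M$, one of these has a term at most $(\Cp-h)l+1$. Write it as
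$W=[s_0,s_1+D\one]$, where $s_1=s_0+te_1$.

Let $Z_-$ denote the outputs on $[0,s_1+D\one]\setminus W$. These sites belong
to earlier windows, so
\begin{equation}\label{def}
Ll-H(Z_W|Z_-)\le(\Cp-h)l+1 .
\end{equation}
None of these sites $s$ satisfies $s\ge s_0$. By causality, $Z_-$ is a function
of the channel flips and of the components of $\omega$ other than $w(s_0)$.

2) \emph{A widely spread state component.} The state $x(s_1)$ equals
$A_1^{t-1}B_1w(s_0)$ plus a function of those other components. Choose a unit
vector $\phi$ with $\|\phi^\tp A_1^{t-1}B_1\|=\lambda_t$, and put
$V=\phi^\tp x(s_1)$. For every $R_0>0$, the projection of $w(s_0)$ on a unit
vector lies in a given interval of length $2\epsilon$ with probability at most
\[
\E\|w(s_0)\|/R_0+2\epsilon\kappa_0(2R_0)^{n-1}.
\]
Hence the conditional law of $V$ given $Z_-$ has no atoms, and it gives mass at
most $J^{-2}$ to every interval of length $2\epsilon\lambda_t$. Here
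$\epsilon>0$ depends on $J$, but not on $t$ or $s_0$.

For each value of $Z_-$, cut the line into $J$ intervals of conditional
probability $1/J$. Let $\Theta$ be the index of the interval containing $V$.
Then $\Theta$ is uniform and independent of $Z_-$. Moreover, $V$ lies within
$\epsilon\lambda_t$ of a cut point with probability at most $1/J$.

3) \emph{Change of measure.} Apply Lemma~\ref{l5} to $Z_W$, with
$\Omega=(\omega,Z_-)$, $S=(Z_-,\Theta)$ and $N_0=Ll$. By \eqref{def}, the
divergence is at most
\[
\Upsilon=\mu_\varrho\sqrt{\tfrac{\ln2}2\,Ll\,\big((\Cp-h)l+1+\log J\big)} .
\]
Write $\phi^\tp\hat x(s_1)=f(Z_-,Z_W)$. Given $Z_-$, the variable
$f(Z_-,Z^\circ)$ is independent of $\Theta$. It therefore lies in the same
interval as $V$ with probability $1/J$. Consequently
\[
\Pr\{|V-f(Z_-,Z^\circ)|>\epsilon\lambda_t\}\ge1-2/J .
\]
If $\kappa_3$ is the supremum in \eqref{goal}, Markov's inequality gives
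\[
\Pr\{|V-f(Z_-,Z_W)|>\epsilon\lambda_t\}\le\kappa_3(\epsilon\lambda_t)^{-p}.
\]
For any two laws and any event $\mathcal A$, one has
$\KL(\mathbb P\|\mathbb Q)\ge\mathbb P(\mathcal A)\log(1/\mathbb Q(\mathcal A))-1$.
Thus
\[
(1-2/J)\big(p\log(\epsilon\lambda_t)-\log\kappa_3\big)-1\le\Upsilon .
\]
Divide by $t$, and let $t\to\infty$ along a sequence with
$\lambda_t^{1/t}\to\lambda$. Then let $J\to\infty$. Since $l/t\to D+1$, we get
\[
p\log\lambda\le(D+1)\mu_\varrho\sqrt{\tfrac{\ln2}2\,L(\Cp-h)},
\]
which is \eqref{pen}.
\end{IEEEproof}

\begin{remark}
The principle behind this proof is known for block codes: without feedback, a
code working at capacity cannot give a distinguished bit a positive error
exponent \cite{BNZ09}. In the setting of Theorem~\ref{th4}, with $L$, $\varrho$
and $\lambda$ fixed, $D+1$ must be at least a constant times $p/\sqrt{\Cp-h}$.
Suppose in addition that the system is detectable, that $\Cp>h$, and that
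Assumption~\ref{a1} holds for every $q$. Theorem~\ref{th1} with $q=2p$ then
gives $D\le2D_0p$. So the least possible lag has exact order $p$ as
$p\to\infty$.
\end{remark}

\section{Conclusion}
For linear shift-invariant FM systems satisfying
Assumptions~\ref{a1}--\ref{a3}, the threshold for fixed-lag filtering over a
finite memoryless channel has been identified. It is reached when the Shannon
capacity equals the logarithmic Mahler measure of the characteristic polynomial.
The threshold is the same for all moments $1\le p<q$ and all constant sensor
delays, and it can be approached without feedback. Real-time filtering has the
same threshold when $A_1$ and $A_2$ are separately Schur stable. On the
time-triggered binary symmetric channel it needs strictly more capacity when the
noise excites an exponentially unstable mode of either matrix.

Several questions are not settled here. They include the equality case
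$\Cp(\beta)=h$ in general, the exact real-time threshold when
$\max\{\rho(A_1),\rho(A_2)\}\ge1$, and the nonlinear shift-varying model of
\cite{CW24}. The code in Lemma~\ref{l4} is nonconstructive and has unbounded
memory, so an efficient implementation is also a topic for further research.

\end{document}
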